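# Optimal state dimension of product and composite Gaussian process covariances

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Two standard ways of combining state-space Gaussian processes, spectral composition and multiplication of covariance functions, turn ingredients of orders $n$ and $m$ into a model with $nm$ states. We ask whether this many states are still needed when a uniform covariance error $\varepsilon$ is allowed. For compositions we show that, in the worst case, essentially all of them are. For products the worst-case state dimension is $\min\{nm,(n+m)/\varepsilon^2\}$ up to absolute constants. More generally, every expression formed by sums and products from models of total order $n$ can be approximated with $\mathcal O(n\log n/\varepsilon^2)$ states, although its exact order can be exponential in $n$. We prove that this bound is attained over a wide range of $\varepsilon$. The approximations are valid covariance functions, and the upper bounds hold on the whole real line without any dependence on length-scales or pole locations.

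**Index Terms**— Gaussian process regression, state-space approximation, product covariance, spectral composition, model reduction

## 1. INTRODUCTION

Gaussian process regression [1] with $N$ observations on the real line can be carried out by Kalman filtering and smoothing in $\mathcal O(M^3N)$ operations when the prior is the output of a stable $M$-dimensional linear stochastic differential equation [2, 3]. For a stationary covariance function

$$k(t)=\int_{\mathbb R}e^{\mathrm i\omega t}S(\omega)\,d\omega$$

this means that the spectral density is $S(\omega)=P(\omega^2)/Q(\omega^2)$ for polynomials with $\deg P<\deg Q\le M$. We then say that $k$ and $S$ have *order* at most $M$. Uniform convergence of covariance functions implies convergence of the posterior mean and variance [4], so a natural measure of the cost of a prior is

$$M_\varepsilon(k)=\min\big\{M:\ \|k-\tilde k\|_\infty\le\varepsilon k(0)\text{ for a covariance }\tilde k\text{ of order at most }M\big\},$$

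where the supremum norm is taken over all of $\mathbb R$.

Karvonen and Särkkä [5] work with two constructions under which orders multiply. The first is the spectral composition $S(\omega)=B(f(\omega))$. If the basis density $B$ has order $n$ and $f$ is an odd rational function of degree $m$ with $f(\infty)=\infty$, then $S$ has order up to $nm$. They attribute the poor performance of some of their methods to this growth. The second is the product covariance $k_1k_2$, an instance of which they approximate through its moments. The standard realization of a product uses Kronecker products and has $nm$ states for factors of orders $n$ and $m$ [3, 6]. For the nested sums and products used in kernel structure discovery [7], the dimension can grow exponentially.

*Must the orders multiply if only an approximation is wanted?* Both families have $\mathcal O(n+m)$ parameters, so counting parameters does not separate them. We have not found the question in the literature, and the available approximation results do not answer it. Bolin et al. [8] obtain root-exponential rates, but only for the Matérn family. Loper et al. [9] prove that every continuous integrable covariance is a uniform limit of state-space covariances. They use random frequencies with a common damping and give no rate. Random Fourier features [10, 11], including those for compositional kernels [12], have error bounds on compact sets that deteriorate with the diameter. Being undamped, they cannot converge uniformly on $\mathbb R$.

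In this article we show that the two constructions behave differently.

- The largest value of $M_\varepsilon(k_1k_2)$ over factors of orders $n,m\ge2$ is $\min\{nm,(n+m)/\varepsilon^2\}$ up to absolute constants, for all sufficiently small $\varepsilon$. The analogue holds for any fixed number of factors (Theorems 2.3 and 3.4).
- Sums and products of total order $n$ need at most $Cn\log(2n)/\varepsilon^2$ states. This is sharp for small fixed $\varepsilon$ and throughout $n^{-1/3}\le\varepsilon\le1/\log n$ (Theorems 2.3 and 3.5).
- For even $n$, a spectral composition can need $(1-38\varepsilon)nm$ states (Theorem 3.3).

For undamped sums of cosines, compressing a product is closely related to graph sparsification [13] and to the pseudorandom generators for Fourier shapes of Gopalan et al. [14]. These analogies suggested our upper bound. The new points are that it holds for arbitrary state-space factors, and that the lower bounds hold against arbitrary state-space approximations.

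Throughout, $c$ and $C$ are positive absolute constants whose values may change between occurrences.

## 2. MAIN RESULTS

This section constructs the approximations. Their optimality, and the impossibility of a similar saving for compositions, are proved in Section 3.

### 2.1. Decomposition of spectral densities

We say that $S$ has $p$ *pieces* if it is monotone on each of $p$ disjoint open intervals that cover all but finitely many points of $\mathbb R$. The squared exponential and Matérn densities have two pieces. A density of order $n$ has at most $4n$, because the numerator $2\omega(P'Q-PQ')(\omega^2)$ of $S'$ has degree at most $4n-3$.

The following is Khinchin's representation of unimodal distributions [15, Section V.9], applied piece by piece.

**Lemma 2.1.** *Let $S$ be a probability density with $p$ pieces. There are random variables $A$ and $Z\neq0$, with $A$ taking at most $p$ values, such that $A+UZ$ has density $S$ when $U$ is uniform on $[0,1]$ and independent of $(A,Z)$.*

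*Proof.* Ignore the pieces on which $S$ vanishes identically. Define the *anchor* of a piece to be its left endpoint if $S$ is non-increasing there, and its right endpoint otherwise. Anchors are finite because $S$ is integrable.

Draw $(\omega,h)$ uniformly from $\{0<h<S(\omega)\}$, so that $\omega$ has density $S$. Given $h$ and the piece $I$ containing $\omega$, the point $\omega$ is uniform on $I\cap\{S>h\}$. This is a bounded interval with the anchor of $I$ as one endpoint. Let $A$ be that anchor and $A+Z$ the other endpoint. $\square$

### 2.2. Randomly damped approximation

Consider

$$k(t)=\Phi\big(k_1(t),\dots,k_d(t)\big),\tag{1}$$

where $\Phi\ne0$ is a polynomial of degree at most $D$ with non-negative coefficients and no constant term. After rescaling we may assume that $k_j(0)=1$ and $\Phi(1,\dots,1)=1$.

Fix $0<\eta\le1/2$ and generate a random function $\phi$ as follows.

1. Choose a monomial $k_{j_1}\cdots k_{j_r}$ of (1) with probability equal to its coefficient.
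2. For $s=1,\dots,r$, independently draw $(A_s,Z_s,U_s)$ from Lemma 2.1 for the density of $k_{j_s}$.
3. With $\Omega=\sum_s(A_s+U_sZ_s)$ and $W=\max_s|Z_s|$, set $\phi(t)=e^{-\eta W|t|}\cos(\Omega t)$.

The function $\phi$ is a covariance of order at most two. The average $\tilde k=J^{-1}\sum_{l=1}^J\phi_l$ of $J$ independent copies is therefore a covariance of order at most $2J$. Each oscillator is damped according to the widths of the spectral slices from which it was drawn, and this removes all length-scales from the error.

**Theorem 2.2.** *If the densities of $k_1,\dots,k_d$ have $p$ pieces in total, then*

$$\mathbb E\|\tilde k-k\|_\infty\le2\eta+C\sqrt{\frac{p\log(2D)+\log(1/\eta)}{J}}.$$

*Proof.* It suffices to consider $t>0$. By construction, $\mathbb E\cos(\Omega t)=k(t)$. Condition on the monomial and on all $(A_s,Z_s)$. The conditional mean of $e^{\mathrm i\Omega t}$ has modulus

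$$\prod_s\left|\frac{e^{\mathrm iZ_st}-1}{Z_st}\right|\le\frac2{Wt}.$$

Since $1-e^{-\eta Wt}\le\eta Wt$, we get $|\mathbb E\phi(t)-k(t)|\le2\eta$.

For the fluctuation, fix the sample and let $0<\delta\le1$. We partition $(0,\infty)$ into sets of diameter at most $\delta$ in the pseudometric

$$\Big(J^{-1}\sum_l|\phi_l(t)-\phi_l(t')|^2\Big)^{1/2}.$$

Write each copy as $\phi_l=\operatorname{Re}(u_lv_l)$, where, in terms of the variables of that copy,

$$u_l(t)=\exp\Big(\mathrm it\sum_sA_s\Big),\qquad v_l(t)=\exp\Big(\mathrm it\sum_sU_sZ_s-\eta Wt\Big).$$

Cut the circle into at most $14D/\delta$ arcs of length at most $\delta/(2D)$. Classify $t$ by the arcs that contain $at$ modulo $2\pi$, as $a$ ranges over the at most $p$ anchors. Within one class, $|u_l(t)-u_l(t')|\le\delta/2$ for every $l$.

Next, $|\sum_sU_sZ_s|\le DW$ gives

$$\int_0^\infty J^{-1}\sum_l|v_l'(t)|\,dt\le1+D/\eta\le2D/\eta.$$

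Cut $(0,\infty)$ into at most $17D/(\eta\delta^2)$ intervals, each contributing at most $\delta^2/8$ to this integral. As $|v_l|\le1$, within one interval we have $J^{-1}\sum_l|v_l(t)-v_l(t')|^2\le\delta^2/4$.

Intersecting the two partitions shows that, for every sample, the covering number at scale $\delta$ is at most

$$\mathcal N(\delta)=(14D/\delta)^p\cdot17D/(\eta\delta^2).$$

Since $|\phi_l|\le1$, symmetrization and Dudley's entropy bound [16, Lemma 2.3.1 and Corollary 2.2.8], used as in [11], give

$$\mathbb E\|\tilde k-\mathbb E\phi\|_\infty\le\frac C{\sqrt J}\int_0^1\sqrt{1+\log\mathcal N(\delta)}\,d\delta.$$

The integral is at most $C\sqrt{p\log(2D)+\log(1/\eta)}$. $\square$

### 2.3. Sums and products of state-space models

Theorem 2.2 does not require rational densities. When they are rational, the term $\log(1/\eta)$ can be removed.

**Theorem 2.3.** *If the orders of $k_1,\dots,k_d$ sum to at most $n$, then the covariance (1) satisfies*

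$$M_\varepsilon(k)\le C\,\frac{n\log(2D)}{\varepsilon^2},\qquad0<\varepsilon<1.$$

*Proof.* If $1/\varepsilon\le(2D)^n$, apply Theorem 2.2 with $p\le4n$ and $\eta=\varepsilon/4$, noting that $\log(1/\eta)\le3n\log(2D)$.

Otherwise $k$ itself has small order. On $(0,\infty)$ the $k_j$ lie in a space of dimension at most $n$ that is closed under differentiation. Products of at most $D$ of its elements span another such space, of dimension at most $(D+1)^n<1/\varepsilon$. Hence the Laplace transform $\mathcal Lk$ is a strictly proper rational function of degree less than $1/\varepsilon$. As $k$ decays exponentially, $S(\omega)=\pi^{-1}\operatorname{Re}\mathcal Lk(\mathrm i\omega)$, and this has order less than $1/\varepsilon$. $\square$

### 2.4. On posterior accuracy and time-complexity

The transition matrix of $\tilde k$ is block diagonal with $2\times2$ blocks, so filtering takes $\mathcal O(J^2N)$ operations.

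The passage to the posterior is routine (cf. [4]). Suppose that $k(0)=\tilde k(0)=1$ and $\|k-\tilde k\|_\infty\le\varepsilon$. Let the data $\mathbf y$ have diagonal noise covariance $\mathbf\Sigma$, and put $\rho^2=\operatorname{tr}\mathbf\Sigma^{-1}$. The posterior variance is

$$V(t)=\min_{\mathbf w}\{1-2\mathbf w^\top\mathbf k(t)+\mathbf w^\top(\mathbf K+\mathbf\Sigma)\mathbf w\},$$

where $\mathbf K$ is the Gram matrix and $\mathbf k(t)$ the vector of covariances with the data points. For either prior the minimizer satisfies $\mathbf w^\top\mathbf\Sigma\mathbf w\le1$, so $\|\mathbf w\|_1\le\rho$. With $\boldsymbol\alpha=(\tilde{\mathbf K}+\mathbf\Sigma)^{-1}\mathbf y$, the posterior means differ by $(\mathbf k-\tilde{\mathbf k})^\top\boldsymbol\alpha+\mathbf w^\top(\tilde{\mathbf K}-\mathbf K)\boldsymbol\alpha$, and $\|\boldsymbol\alpha\|_1\le\rho\|\mathbf\Sigma^{-1/2}\mathbf y\|_2$. Therefore

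$$\|V-\tilde V\|_\infty\le\varepsilon(1+\rho)^2,\qquad\|\mu-\tilde\mu\|_\infty\le\varepsilon\rho(1+\rho)\|\mathbf\Sigma^{-1/2}\mathbf y\|_2.$$

These bounds grow with the amount of data but do not depend on where the data are located.

## 3. OPTIMALITY RESULTS

The difficult examples are built from lightly damped oscillators. An approximation is free to use any poles, so we first reduce it to a form that can be analysed.

### 3.1. Reduction to trigonometric polynomials

Let $\mathbb T=\mathbb R/2\pi\mathbb Z$, with normalized Haar measure on its powers. Call a trigonometric polynomial $G(\theta)=\sum_qG_qe^{\mathrm iq\cdot\theta}$ on $\mathbb T^\ell$ *admissible* if $G_q=G_{-q}\ge0$. The *mass* of a set of terms is the sum of their coefficients. Deleting terms changes the polynomial uniformly by at most their mass.

**Lemma 3.1.** *Let $G$ be admissible, let $a\in\mathbb R^\ell$ have rationally independent entries, and let $\varepsilon\le1$. Suppose that covariances $k_\gamma$ satisfy $k_\gamma(0)=1$ and $M_\varepsilon(k_\gamma)\le M$, and that $k_\gamma(t)\to G(ta)$ point-wise as $\gamma\to0$. Then there is an admissible $\tilde G$ with at most $M$ terms such that $\|G-\tilde G\|_\infty\le\varepsilon$.*

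*Proof.* The densities $\tilde S_\gamma$ of the approximations have integrals at most $2$. Along a subsequence they converge vaguely to a finite even measure $\sigma$. Testing against Schwartz functions shows that $\hat\sigma(t)=\int e^{\mathrm i\omega t}d\sigma(\omega)$ satisfies $|\hat\sigma(t)-G(ta)|\le\varepsilon$ for all $t$.

Suppose that $\sigma$ has $M+1$ atoms, at mutual distances at least $3g>0$. The supremum of $\tilde S_\gamma$ over any fixed neighbourhood of an atom tends to infinity. Its minimum over the middle third of each gap between these atoms is at most $2/g$, and it vanishes at $\pm\infty$. Hence $\tilde S_\gamma$ eventually takes the value $3/g$ at least $2M+2$ times. This is impossible for a non-constant rational function of degree at most $2M$, so $\sigma$ has at most $M$ atoms.

Set $\tilde G_q=\sigma(\{q\cdot a\})$. If $F\ge0$ is a Fejér kernel on $\mathbb T^\ell$, then

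$$\sum_qF_q(\tilde G_q-G_q)e^{\mathrm iq\cdot\theta}=\lim_{T\to\infty}\frac1{2T}\int_{-T}^T\big(\hat\sigma(t)-G(ta)\big)F(\theta-ta)\,dt.$$

The time average of $F(\theta-ta)$ is one, so the right-hand side has modulus at most $\varepsilon$. Let the degree of $F$ tend to infinity. $\square$

The polynomial $\tilde G$ may contain frequencies that do not occur in $G$. Positivity limits their mass.

**Lemma 3.2.** *Let $G$ and $\tilde G$ be admissible with $\|G-\tilde G\|_\infty\le\varepsilon$.*

*(a) If $\lambda$ is a signed measure with total variation $\|\lambda\|$, and $\psi(q)=\int e^{\mathrm iq\cdot\theta}d\lambda(\theta)$ is non-negative and vanishes at the frequencies of $G$, then $\sum_q\tilde G_q\psi(q)\le\varepsilon\|\lambda\|$.*

*(b) Let $q'$ be the restriction of $q$ to a fixed block of coordinates. If $\|q'\|_1=1$ for all frequencies of $G$, then the terms of $\tilde G$ with $\|q'\|_1\ne1$ have mass at most $36\varepsilon$.*

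*Proof.* The sum in (a) equals $\int(\tilde G-G)\,d\lambda$. For (b), take

$$\psi(q)=\big(2^{-\|q'\|_1}-\tfrac12\big)^2=4^{-\|q'\|_1}-2^{-\|q'\|_1}+\tfrac14.$$

For $0<r\le1$, the numbers $r^{\|q'\|_1}$ are the Fourier coefficients of a probability measure, namely a product of Poisson kernels and point masses. Thus $\|\lambda\|\le9/4$, while $\psi(q)\ge1/16$ whenever $\|q'\|_1\ne1$. $\square$

In each application below, $M$ denotes $\max_\gamma M_\varepsilon(k_\gamma)$.

### 3.2. Composite covariance

**Theorem 3.3.** *Let $n\ge2$, $m\ge1$ and $0<\varepsilon<1$. There are a density $B$ of order at most $n$ and an odd real rational function $f$ of degree $m$, with $f(\infty)=\infty$, such that the covariance $k$ with density $B(f(\omega))$ satisfies*

$$M_\varepsilon(k)\ge(1-38\varepsilon)\cdot2\lfloor n/2\rfloor m.$$

*Proof.* Let $x_j=j-(m+1)/2$, $P(\omega)=\prod_{j=1}^m(\omega-x_j)$ and $f=mP/P'$. Then $f$ is odd and $1/f=m^{-1}\sum_j(\omega-x_j)^{-1}$. So $f$ has simple real poles $p_1<\dots<p_{m-1}$, and it maps each of the $m$ complementary intervals onto $\mathbb R$ with positive derivative.

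The inverse branches $\omega_1(\xi)<\dots<\omega_m(\xi)$ are real-analytic on $\mathbb R$. They are the roots of $P-\xi P'/m$ and satisfy

$$\sum_j\omega_j(\xi)=\xi,\qquad\omega_j'(0)=1/m,\qquad\omega_j(-\xi)=-\omega_{m+1-j}(\xi).\tag{2}$$

We claim that no non-trivial combination $\sum_jb_j\omega_j$ is constant. Suppose that it is constant. As $\xi\to+\infty$ only $\omega_m$ is unbounded, so $b_m=0$. Let $g_j$ be the analytic local inverse of $1/f$ with $g_j(0)=p_j$. Then $g_j(1/\xi)$ equals $\omega_j(\xi)$ for large positive $\xi$ and $\omega_{j+1}(\xi)$ for large negative $\xi$. By analyticity, $\sum_{j<m}b_jg_j$ is constant near zero, and hence $\sum_{j<m}b_j\omega_{j+1}$ is constant on $\mathbb R$. Repeating the argument gives $b_{m-1}=\dots=b_1=0$.

Put $r=\lfloor n/2\rfloor$. By the claim, each non-trivial integer relation among the $rm$ numbers $\omega_j(\xi_i)$ holds only on a null set of $(\xi_1,\dots,\xi_r)$. We can therefore choose the $\xi_i$ near zero so that these numbers are rationally independent and

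$$w_{ij}:=\omega_j'(\xi_i)/r\ge37/(38rm).$$

Let $B_\gamma$ be the density of $e^{-\gamma|t|}r^{-1}\sum_i\cos(\xi_it)$. By a change of variables and (2), the covariance with density $B_\gamma\circ f$ has $k_\gamma(0)=1$ and

$$k_\gamma(t)=\int B_\gamma(\xi)\sum_j\omega_j'(\xi)\cos(\omega_j(\xi)t)\,d\xi\ \longrightarrow\ \sum_{i,j}w_{ij}\cos(\omega_j(\xi_i)t).$$

Apply Lemma 3.1 to $G=\sum w_{ij}\cos\theta_{ij}$, and then Lemma 3.2(b) with all coordinates in one block. This gives a polynomial $\sum\tilde w_{ij}\cos\theta_{ij}$ within $37\varepsilon$ of $G$ that has at most $M/2$ non-zero weights. Choosing $\theta_{ij}\in\{0,\pi\}$ yields

$$\Big(rm-\frac M2\Big)\frac{37}{38rm}\le\sum_{i,j}|w_{ij}-\tilde w_{ij}|\le37\varepsilon,$$

which is the assertion. $\square$

The example needs a basis density with many peaks. If $B$ decreases on $[0,\infty)$, as the two basis densities in [5] do, then $B\circ f$ has at most $4m$ pieces. Theorem 2.2 then gives $M_\varepsilon\le C(m+\log(1/\varepsilon))/\varepsilon^2$ whatever the order of $B$.

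### 3.3. Product covariance

We use the Khinchin inequality $\mathbb E|\sum_ie_iz_i|\ge2^{-1/2}\|e\|_2$ for real $e_i$ and independent random signs $z_i$ [17]. Iterating it with Minkowski's inequality gives the constant $2^{-h/2}$ for an $h$-linear form. Combining random signs with optimally chosen ones goes back to Littlewood [18].

**Theorem 3.4.** *For each $d\ge2$ there is $c_d>0$ such that, for all $n_1,\dots,n_d\ge2$ and $0<\varepsilon\le c_d$, some covariances $k_j$ of orders at most $n_j$ satisfy*

$$M_\varepsilon(k_1\cdots k_d)\ge c_d\min\Big\{n_1\cdots n_d,\ \frac{n_1+\dots+n_d}{\varepsilon^2}\Big\}.$$

For fixed $d$, the better of the Kronecker realization and Theorem 2.3 is thus optimal up to a constant.

*Proof.* Let $n_1$ be the largest order, $r_j=\lfloor n_j/2\rfloor\ge n_j/3$ and $\Pi=r_1\cdots r_d$. Take the factors $e^{-\gamma|t|}r_j^{-1}\sum_{i\le r_j}\cos(a_{ji}t)$ with rationally independent $a_{ji}$. Lemma 3.1 applies with $G=\prod_jr_j^{-1}\sum_i\cos\theta_{ji}$.

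Apply Lemma 3.2(b) to each of the $d$ blocks and delete the exceptional terms. The error is now at most $37d\varepsilon$. Shift all variables of block $j$ by $\alpha_j$, multiply by $e^{-\mathrm i\sum_j\alpha_j}$ and average over $\alpha\in\mathbb T^d$. This retains only the terms with positive exponents and does not increase the error. After multiplication by $2^d$ we have a non-negative array $\beta$ with at most $M$ non-zero entries such that $e=\beta-1/\Pi$ satisfies

$$\Big|\sum e_{i_1\dots i_d}z_{1i_1}\cdots z_{di_d}\Big|\le\delta:=37d2^d\varepsilon\qquad\text{whenever all }|z_{ji}|=1.$$

Let $e^{(i)}$ be the slice of $e$ with $i_1=i$. Choose $z_1$ optimally, with the other variables first equal to one and then independent random signs. This gives

$$\sum_i\Big|\sum e^{(i)}\Big|\le\delta,\qquad\sum_i\|e^{(i)}\|_2\le2^{d/2}\delta.$$

By Markov's inequality, there is a slice in which $\beta$ has $T\le4M/r_1$ non-zero entries, $|\sum e^{(i)}|\le4\delta/r_1$ and $\|e^{(i)}\|_2\le4\cdot2^{d/2}\delta/r_1$.

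We may assume that $\delta\le1/16$ and $M\le\Pi/16$. The entries of $\beta$ in this slice then sum to at least $3/(4r_1)$, while $T/\Pi\le1/(4r_1)$. Summing $e^{(i)}$ over these $T$ positions gives

$$\frac1{2r_1}\le\sqrt T\,\|e^{(i)}\|_2\le\sqrt{\frac{4M}{r_1}}\cdot\frac{4\cdot2^{d/2}\delta}{r_1}.$$

Hence $M\ge r_1/(2^{d+8}\delta^2)$. $\square$

The saving in Theorem 2.3 cannot be obtained by approximating the spectral density in $L^1$, which is the route taken in [4, 5, 9]. If the densities in the example above with $d=2$ are approximated to within $\varepsilon$ in $L^1$, the limit $\sigma$ in Lemma 3.1 is within $\varepsilon$ in total variation norm of the uniform measure on $4r_1r_2$ points. Since $\sigma$ has at most $M$ atoms, $M\ge(1-\varepsilon)4r_1r_2$.

### 3.4. General sums and products

A *formula of size $n$* is built by sums, products and positive scalar multiples from covariances whose orders, counted once per occurrence, sum to at most $n$. Let $F(n,\varepsilon)$ be the largest $M_\varepsilon$ of such a formula. Its degree is at most $n$, so Theorem 2.3 gives $F(n,\varepsilon)\le Cn\log(2n)/\varepsilon^2$. In contrast, a product of $n/2$ damped cosines can have exact order $2^{n/2}$.

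The lower bound uses two known results.

- *Alon's rank bound* [19]. A real $K\times K$ matrix with diagonal entries at least $1/2$ and other entries of modulus at most $\zeta$, where $1/(2\sqrt K)\le\zeta<1/4$, has rank at least $c\log K/(\zeta^2\log(1/\zeta))$.
- *Talagrand's minoration* [20, Chapter 5]. If $K$ real vectors have mutual Euclidean distances at least $\Delta$ and entries of modulus at most $b$, and $w$ is a vector of independent random signs, then $\mathbb E\max_v\langle w,v\rangle\ge c_0\min\{\Delta\sqrt{\log K},\Delta^2/b\}$ for an absolute $c_0>0$.

**Theorem 3.5.** *There is an absolute $\varepsilon_0>0$ such that, for $n^{-1/3}\le\varepsilon\le\varepsilon_0$,*

$$F(n,\varepsilon)\ge\frac{cn\log n}{\varepsilon^2\log(1/\varepsilon)}\qquad\text{and}\qquad F(n,\varepsilon)\ge\frac{cn}{\varepsilon^2}\min\Big\{\log n,\frac1\varepsilon\Big\}.$$

*Proof.* Taking $\varepsilon_0$ small forces $n$ to be large. Each $G$ below is turned into formulas $k_\gamma$ by replacing every cosine by $e^{-\gamma|t|}\cos(at)$, with rationally independent frequencies. Lemma 3.1 then supplies $\tilde G$.

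*Step 1: a packing and the first bound.* Let $G_0(\theta)=\prod_{i\le s}\cos\theta_i$ with $s\ge\lfloor n^{1/4}\rfloor$, and put $u=\lceil\sqrt s\rceil$. The mean of $G_0^{2u}$ is at most $u^{-s/2}$, and $\log(1/\varepsilon)\le\sqrt s$. So $\{|G_0|>\varepsilon\}$ has measure at most $e^{4s}s^{-s/4}\le s^{-s/8}$. A maximal set $\Theta\subset\mathbb T^s$ with

$$|G_0(\theta-\theta')|\le\varepsilon\quad\text{for distinct }\theta,\theta'\in\Theta\tag{3}$$

therefore has $|\Theta|\ge s^{s/8}$.

Take $s=\lfloor n/2\rfloor$ and $G=G_0$. The matrix $[\tilde G(\theta-\theta')]_{\theta,\theta'\in\Theta}$ has rank at most $M$. Alon's bound with $\zeta=2\varepsilon$ proves the first inequality.

*Step 2: the second example.* From now on let $s=\lfloor n^{1/4}\rfloor$, $R=\lfloor n/4\rfloor$ and $L=\lfloor R/(s+1)\rfloor$. With variables $\theta_l\in\mathbb T^s$, set

$$G=\Big(\frac1L\sum_{l\le L}G_0(\theta_l)\cos x_l\Big)\Big(\frac1R\sum_{j\le R}\cos y_j\Big).$$

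The corresponding formula has size $2L(s+1)+2R\le n$. Put $\delta=324\varepsilon$. We may assume that $\delta\le1/100$ and $R\ge L\ge4/\delta^2$.

By Lemma 3.2(b), apart from mass $72\varepsilon$, every term of $\tilde G$ depends on $(x,y)$ through a factor $e^{\pm\mathrm ix_l\pm\mathrm iy_j}$. Call such a term *mismatched* if it involves $\theta_{l'}$ for some $l'\ne l$.

For $I\subset\{1,\dots,L\}$, let $\Lambda_I$ be the group of frequencies involving no $x_l$ with $l\notin I$. Let $\Lambda_I'$ be its subgroup involving also no $\theta_l$ with $l\notin I$. Their indicators are Fourier transforms of probability measures, and the difference of the indicators vanishes at the frequencies of $G$. By Lemma 3.2(a), the terms of $\tilde G$ in $\Lambda_I\setminus\Lambda_I'$ have mass at most $2\varepsilon$. For uniformly random $I$, a mismatched term lies in this set with probability at least $1/4$. So the mismatched terms have mass at most $8\varepsilon$.

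Delete all these exceptional terms, retain the positive exponents in $x$ and $y$ as in Theorem 3.4, and multiply by $4L$. We obtain polynomials $h_{lj}$ on $\mathbb T^s$, with non-negative coefficients and at most $M$ terms in total, such that

$$\Big|\sum_{l,j}z_lw_j\big(h_{lj}(\theta_l)-G_0(\theta_l)/R\big)\Big|\le\delta L\tag{4}$$

for all $\theta_l$ and all $|z_l|=|w_j|=1$.

*Step 3: choosing a row.* Let $\beta_{lj}=h_{lj}(0)$. In (4) take $\theta_l=0$ and $w$ optimal, with the $z_l$ first equal to one and then random signs. This gives

$$\sum_j\Big|\sum_l\beta_{lj}-\frac LR\Big|\le\delta L,\qquad\sum_j\|\beta_{\cdot j}\|_2\le\sqrt2\,\delta L+\sqrt L\le2\delta L.$$

Call an entry *heavy* if it exceeds $b=10^6\delta^2L/R$. At most $R/50$ columns have norm above $100\delta L/R$, and their entries sum to at most $L/50+\delta L$. In any other column the heavy entries sum to at most $\|\beta_{\cdot j}\|_2^2/b\le L/(100R)$. So all heavy entries together sum to at most $L/25$.

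For fixed $w$, the variables $z_l$ and $\theta_l$ in (4) can be optimized separately for each $l$. Do this with all $w_j=1$ and with random signs $w_j$. By Markov's inequality there is a row $l$, whose index we now drop, that has $T\le5M/L$ terms, has heavy entries summing to at most $1/5$, and satisfies

$$\Big\|\sum_jh_j-G_0\Big\|_\infty\le5\delta,\qquad\mathbb E\Big\|\sum_jw_j(h_j-G_0/R)\Big\|_\infty\le5\delta.\tag{5}$$

Let $v(\theta)$ be the vector of those $h_j(\theta)$ for which $\beta_j\le b$. We have $\mathbb E|\sum_jw_j|/R\le\delta$, and by Jensen's inequality omitting coordinates does not increase the expected supremum. Hence

$$\mathbb E\sup_\theta|\langle w,v(\theta)\rangle|\le6\delta.\tag{6}$$

*Step 4: many separated vectors.* By (5), the coefficients occurring in $v$ sum to between $3/4$ and $2$. Thus $\|v(\theta)\|_\infty\le b$ and $\|v(\theta)\|_2^2\le2b$. Put $\tau^2=1/(4T)$. Parseval's identity and the Cauchy–Schwarz inequality give $\int\|v\|_2^2\ge9/(16T)\ge2\tau^2$.

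Fix an absolute $\kappa>\max\{28,48/c_0\}$. If $\tau^2<\kappa b\delta$, then $M\ge LT/5\ge cR/\delta^3$, and the second inequality holds. So assume that $\tau^2\ge\kappa b\delta$.

The set $\{\|v\|_2\ge\tau\}$ has measure at least $\tau^2/(2b)\ge\delta$. Some translate of $\Theta$ therefore meets it in a set $\Theta'$ of at least $\delta|\Theta|$ points.

Suppose that $\nu$ distinct points $\vartheta_1,\dots,\vartheta_\nu\in\Theta'$ have images within $\tau/2$ of $v(\vartheta_1)$. Since $h_j$ has non-negative coefficients, the Cauchy–Schwarz inequality gives

$$\Big|\sum_\alpha h_j(\vartheta_\alpha)\Big|^2\le\beta_j\sum_{\alpha,\alpha'}h_j(\vartheta_\alpha-\vartheta_{\alpha'}),$$

and the double sum is non-negative for every $j$. Summing over $j$ and using (3) and (5),

$$\frac{\nu^2\tau^2}4\le\Big\|\sum_\alpha v(\vartheta_\alpha)\Big\|_2^2\le b(\nu+6\delta\nu^2).$$

As $\tau^2\ge28b\delta$, this forces $\nu\le1/\delta$. Greedy selection now gives at least $\delta^2|\Theta|\ge|\Theta|^{1/2}$ values of $v$ at mutual distances at least $\tau/2$.

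Apply Talagrand's minoration to the real vectors $(\operatorname{Re}v,\operatorname{Im}v)$. By (6),

$$12\delta\ge c_0\min\Big\{\frac\tau2\sqrt{\tfrac12\log|\Theta|},\ \frac{\tau^2}{4b}\Big\}.$$

The second term in the minimum exceeds $12\delta/c_0$ by the choice of $\kappa$. Hence $T\ge c\log|\Theta|/\delta^2$, and $M\ge cLs\log s/\delta^2\ge cn\log n/\varepsilon^2$. $\square$

## 4. CONCLUSION AND DISCUSSION

We determined how much of the multiplication of orders survives approximation. At a fixed accuracy, a product of two state-space covariances costs no more than their sum, up to a constant, whereas a spectral composition can need almost its full order. The examples show where the difference comes from. The peak frequencies of a product are sums of the peak frequencies of its factors and obey many linear relations. Those of a composition are preimages under $f$ and can be rationally independent.

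The results concern the worst case, and we have neither optimized the constants nor tested the construction numerically. For two factors the saving begins only when both orders exceed a multiple of $\varepsilon^{-2}$, so the largest gains occur with many factors. For a single fixed covariance at high accuracy, rational methods such as [5, 8] should remain preferable.

Our bounds do not determine $F(n,\varepsilon)$ in two ranges. For $1/\log n<\varepsilon\le\varepsilon_0$ they differ by a factor of at most $\mathcal O(\log\log n)$, and Theorem 3.5 does not cover $\varepsilon<n^{-1/3}$. It would also be useful to find a deterministic construction attaining Theorem 2.3, for which [13, 14] are natural starting points.
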